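\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\de{{\rm d}}
\def\Tr{{\rm Tr}}
\def\prox{{\rm prox}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\G{{\sf G}}
\def\ls{{\rm ls}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\bX{{\boldsymbol X}}
\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}
\def\beps{{\boldsymbol\varepsilon}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\btheta{{\boldsymbol\theta}}
\def\hbtheta{\hat{\boldsymbol\theta}}
\def\hi{{\hat\imath}}
\def\hj{{\hat\jmath}}
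\def\one{{\mathbf 1}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{A dimension-free Stein paradox for learning with surrogate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Montanari and Sasoglu observed that weighted empirical risk minimization (ERM) can benefit from surrogate data unrelated to the target, and attributed this to Stein's paradox. The benefit depends on a well chosen weight. Stein's theorem offers more: an estimator, computed from the data, that is never worse than the one without shrinkage. We prove this stronger guarantee for arbitrary surrogate data, convex surrogate losses and convex regularizers, when the real data follow a linear model with $d$ parameters and $n\ge 2d$ samples. Our main results are:
$(i)$~Any rule that selects among $M$ weighted ERM fits has an explicit modification that is never worse than least squares on the real data. The modification costs at most $C\log(eM)$ degrees of freedom, \emph{whatever the dimension, the design, the true parameter and the distribution shift}.
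$(ii)$~Over the continuum of weights, an estimator that is never worse than least squares retains a fraction $1-o(1)$ of the improvement of the best weight in hindsight, as soon as that improvement is more than logarithmically many degrees of freedom.
$(iii)$~A constant cost is unavoidable, and without convexity the cost can be of order $d$.
The noise level is unknown throughout, and for Gaussian covariates the noise distribution is arbitrary. As a special case, every convex penalized estimator of a Gaussian mean is matched, up to a universal additive constant in risk, by a minimax estimator.
\end{abstract}

\section{Introduction and overview}

\subsection{Motivation and formulation}\label{sec:Formulation}

Suppose that we have $n$ real samples from the linear model
\begin{align}
\by=\bX\btheta_*+\beps\,,\qquad \bX\in\R^{n\times d}\,,
\end{align}
together with surrogate samples $\bz^s_1,\dots,\bz^s_m$ from some other source. Jain, Montanari and Sasoglu \cite{JMS24} propose to combine the two by weighted ERM:
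\begin{align}\label{eq:WERM}
\hbtheta(\alpha):=\argmin_{\btheta}\Big\{\frac{1-\alpha}{2n}\|\by-\bX\btheta\|^2+\frac{\alpha}{m}\sum_{i=1}^m\ell(\btheta;\bz_i^s)+\Omega(\btheta)\Big\}\,,\qquad \alpha\in[0,1)\,.
\end{align}
They find that the optimal weight $\alpha$ reduces the test error even when the two sources are unrelated. For the mean of a Gaussian vector they identify this effect with Stein's paradox, which shows that a weight computed from the data does no harm when $d\ge3$. Beyond that example, they choose $\alpha$ by validation or by a fitted scaling law.

Such a choice can be wrong, and the error is then larger than if the surrogate data had been ignored. Oracle inequalities bound this damage but do not remove it. Moreover, an unrelated source brings a small improvement, which the remainder of an oracle inequality can easily exceed. We therefore ask two questions: $(i)$~Can arbitrary surrogate data be used with a guarantee of no harm? $(ii)$~How much of their benefit does this guarantee cost?

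We treat $\bX$ and the surrogate data as fixed. We assume that $\bX$ has rank $d$, that $n\ge 2d$, and that $\beps$ is spherically symmetric with $\E\|\beps\|^2=n\sigma^2<\infty$. Neither $\sigma$ nor the law of $\|\beps\|$ is known; Gaussian noise of unknown variance is the main example. For a given test covariance $\bSigma\succ0$, the excess test error is $R(\hbtheta):=\E\|\hbtheta-\btheta_*\|^2_{\bSigma}$, where $\|x\|_A^2:=\<x,Ax\>$. Let
\begin{align}
R_{\ls}:=\sigma^2\,\Tr\big(\bSigma(\bX^{\sT}\bX)^{-1}\big)\,,\qquad R_1:=\sigma^2\,\lambda_{\max}\big(\bSigma(\bX^{\sT}\bX)^{-1}\big)\,.
\end{align}
Thus $R_{\ls}$ is the error of the least squares estimator $\hbtheta_{\ls}$ on the real data, and $R_1$ is the contribution of its worst single direction. We call $R_1$ \emph{one degree of freedom}. If $\bSigma=\bX^{\sT}\bX/n$, then $R_1=\sigma^2/n$ and $R_{\ls}=d\,R_1$.

An estimator is \emph{safe} if $R(\hbtheta)\le R_{\ls}$ for every $\btheta_*\in\R^d$ and every noise law under consideration. No remainder term is allowed. The only thing we assume about the surrogate data is that $\ell(\,\cdot\,;\bz^s_i)$ and $\Omega$ are convex and do not depend on $\beps$.

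\subsection{Summary of results}

Below, $C$ denotes a universal constant whose value may change from line to line.

\medskip
\noindent{\bf Safety costs a constant number of degrees of freedom.} Let $\hbtheta_1,\dots,\hbtheta_M$ be fits of the form \eqref{eq:WERM}, with any weights, sources, losses and regularizers. Let $\hj$ be chosen in any way. We construct an explicit estimator $\hbtheta^+$ such that
\begin{align}\label{eq:Main}
R(\hbtheta^+)\le\min\big\{R_{\ls}\,,\;R(\hbtheta_{\hj})+C\log(eM)\,R_1\big\}\qquad\mbox{for all }\btheta_*
\end{align}
(Theorem \ref{thm:Finite}). This has the form of the classical comparison between the James--Stein estimator and linear shrinkage, and it holds for every convex penalty.

\medskip
\noindent{\bf The benefit of the optimal weight can be obtained safely.} Let $G$ be the expected improvement over least squares achieved by an oracle that sees both $\btheta_*$ and the data, and picks the best weight in $[0,1)$. One safe estimator achieves an improvement of at least
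\begin{align}
G-C\sqrt{G\,L\,R_1}-C\,L\,R_1\,,
\end{align}
where $L$ is logarithmic in the dimension and in the condition number (Theorem \ref{thm:Path}). The loss is measured against $G$ rather than against $R_{\ls}$. The bound is therefore informative for distant sources, where $G\ll R_{\ls}$.

\medskip
\noindent{\bf For Gaussian covariates the noise is arbitrary.} In the random design model of \cite[Section 3.4]{JMS24}, both results hold for every noise law with finite second moment, with $\sigma^2/n$ in place of $R_1$ (Corollary \ref{cor:Random}).

\medskip
\noindent{\bf Convexity is needed.} The additive term in \eqref{eq:Main} cannot be reduced below $\frac34R_1$, even for $M=1$. For a single non-convex surrogate loss, safety can cost $0.4\,R_{\ls}$ (Theorem \ref{thm:Lower}).

\subsection{Related work}

Following \cite{JMS24}, the test error of mixtures of real and surrogate data was studied in \cite{DFSK24,SFS+25,WCMM26}, among others. These works describe the error at given or optimal hyperparameters. Protection against a harmful source is usually obtained by testing or validating on real data \cite{TXY+26,LL26}, and then holds up to a statistical error.

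Exact domination of least squares goes back to \cite{JS61,Ste81}. It is known for a number of specially structured procedures: shrinkage towards a possibly biased second estimator \cite{GS91}, adaptive ridge estimators under conditions on the design \cite{Cas80}, shrinkage towards several subspaces \cite{Geo86}, and certain thresholding rules \cite{ZH05}. The closest antecedents of our construction are the James--Stein estimators of Bock \cite{Boc82} and of Kuriki and Takemura \cite{KT00}. These shrink towards one convex set, by an amount determined by the local codimension or curvature, and we borrow from them the idea of integrating along normal rays. The use of the residual to handle all spherically symmetric laws at once follows \cite{CF95}. We are not aware of an earlier result that starts from an arbitrary convex penalty and an arbitrary tuning rule, and obtains exact domination at a dimension-free cost.

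Oracle inequalities for tuning are known for ordered linear smoothers \cite{Kne94,BY20}, for finitely many Lipschitz estimators \cite{BZ21}, and for compact families under regularity conditions \cite{Bar26}. They do not imply safety. Trippe, Deshpande and Broderick \cite{TDB22} switch from a default estimate to an alternative when a lower confidence bound on the improvement is positive. They observe that the resulting risk can exceed that of the default on a range of parameters. Our procedure begins with a switch of the same kind, and most of the work goes into cancelling this excess exactly.

\section{Convexity, Gaussian mean estimation, Hardy inequality}\label{sec:Toy}

We first explain why the dimension does not appear in \eqref{eq:Main}. Let $Y\sim\normal(\mu,I_d)$. For a convex function $f$, which stands for the surrogate loss, put
\[
\prox_f(y):=\argmin_u\Big\{\frac12\|y-u\|^2+f(u)\Big\}\,,\qquad g(y):=y-\prox_f(y)\,,\qquad D(y):={\rm div}\,g(y)\,.
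\]
By Stein's formula, $\prox_f(Y)$ improves on $Y$ by $\E[2D(Y)-\|g(Y)\|^2]$. It is natural to use $\prox_f(Y)$ on a set such as $A=\{D\ge k,\ \|g\|^2\le k\}$, and $Y$ elsewhere. For large $k$ this switch is rarely wrong. Safety leaves no room even for rare mistakes, so they must be offset by a Stein effect located near $A$.

A Stein effect cannot be placed on every set. For a smooth vector field $h$ and $\phi\in C_c^\infty(\R^d)$, integration by parts gives $\int(2\,{\rm div}\,h-\|h\|^2)\phi^2\le4\int\|\nabla\phi\|^2$. Hence, if $2\,{\rm div}\,h-\|h\|^2$ is nonnegative everywhere and bounded away from zero on $A$, then $A$ satisfies a Hardy inequality $\int_A\phi^2\le{\rm const}\int\|\nabla\phi\|^2$. For a neighborhood of a subspace, this requires codimension at least three; see \cite{Bro71} for the underlying link between admissibility and recurrence.

Our set $A$ may consist of exponentially many pieces, as it does for the Lasso. Convexity nevertheless makes it behave like a set of codimension $k$. For $\lambda\ge0$, the map $T_\lambda(y)=y+\lambda g(y)$ is a bijection, with Jacobian at least $(1+\lambda)^{D(y)}$ (Lemma \ref{lem:Volume}). For almost every $y\in A$ we have $g(y)\neq0$, so $\phi(y)=-\int_0^\infty\<\nabla\phi(T_\lambda y),g(y)\>\de\lambda$. For $k>2$, Minkowski's inequality then gives
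\begin{align}\label{eq:Hardy}
\|\phi\|_{L^2(A)}\le\sqrt k\int_0^\infty(1+\lambda)^{-k/2}\,\de\lambda\;\|\nabla\phi\|_{L^2}=\frac{2\sqrt k}{k-2}\,\|\nabla\phi\|_{L^2}\,.
\end{align}
The constant depends neither on $d$ nor on $f$. The estimator of the next section is a constructive version of this computation. When the candidate is rejected, it takes a small step backwards along the rays $\lambda\mapsto T_\lambda y$ that pass through the observation. The gain accumulated along each ray pays for the mistakes made at its starting point.

\section{Theoretical results}

\subsection{Selection among finitely many fits}\label{sec:Finite}

Let $F_1,\dots,F_M:\R^d\to(-\infty,\infty]$ be closed proper convex functions, and let
\begin{align}\label{eq:Candidates}
\hbtheta_j:=\argmin_\btheta\Big\{\frac12\|\by-\bX\btheta\|^2+F_j(\btheta)\Big\}\,.
\end{align}
Multiplying the objective in \eqref{eq:WERM} by $n/(1-\alpha)$ puts it in this form. Let $\hj$ be an arbitrary random index. It may reuse the training data, and it may use a validation set or a fitted scaling law.

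We work in the coordinates $u=(\bX^{\sT}\bX)^{1/2}\btheta$. Let $Q$ be the multiple of $(\bX^{\sT}\bX)^{-1/2}\bSigma(\bX^{\sT}\bX)^{-1/2}$ whose largest eigenvalue is one, and set
\[
Y:=(\bX^{\sT}\bX)^{1/2}\hbtheta_{\ls}\,,\qquad s:=\frac{\|\by-\bX\hbtheta_{\ls}\|^2}{n-d-2}\,,\qquad f_j(u):=F_j\big((\bX^{\sT}\bX)^{-1/2}u\big)\,.
\]
The $j$-th candidate becomes $Y-g_j(Y)$, where $g_j(y):=y-\prox_{f_j}(y)$. Let $J_j(y)$ be the Jacobian matrix of $g_j$, with $J_j(y):=0$ if $g_j$ vanishes or is not differentiable at $y$. Define
\begin{align*}
D_j(y)&:=\Tr\big(QJ_j(y)\big)\,,&\gamma_j(y)&:=\|g_j(y)\|_Q^2\,,\\
T_{j,\lambda}(y)&:=y+\lambda Qg_j(y)\,,&\cJ_{j,\lambda}(y)&:=\det\big(I+\lambda QJ_j(y)\big)\,.
\end{align*}
Fix $a:=1/100$ and $D_0:=C_0\log(eM)$, with $C_0$ a large universal constant. The procedure has two ingredients. The first is the \emph{gate}
\begin{align}\label{eq:Gate}
\beta_j(y,s):=\begin{cases}
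1&\mbox{if }D_j(y)\ge D_0\mbox{ and }\gamma_j(y)\le\frac32D_j(y)s\,,\\
1/2&\mbox{if }D_j(y)\ge D_0\mbox{ and }\frac32D_j(y)s<\gamma_j(y)\le3D_j(y)s\,,\\
0&\mbox{otherwise.}
\end{cases}
\end{align}
The second is the \emph{fallback step}
\begin{align}
h&:=\frac1M\sum_{j=1}^M\int_a^\infty b_j(\lambda,y_{j,\lambda},s)\,g_j(y_{j,\lambda})\,\frac{\de\lambda}{(1+\lambda)^3}\,,\qquad y_{j,\lambda}:=T_{j,\lambda}^{-1}(Y)\,,\label{eq:Fallback}\\
b_j(\lambda,y,s)&:=\one\{D_j(y)\ge D_0\}\;e^{0.97aD_j(y)}\Big(1-\frac a\lambda\Big)_+\frac{(1+\lambda)^3}{\cJ_{j,\lambda}(y)}\cdot\frac{s}{s+\gamma_j(y)}\,.\label{eq:b}
\end{align}
With $\beta=\beta_{\hj}(Y,s)$, the final estimator is $\hbtheta^+:=(\bX^{\sT}\bX)^{-1/2}\hat\mu^+$, where
\begin{align}\label{eq:Final}
\hat\mu^+:=\begin{cases}Y-\beta\,g_{\hj}(Y)&\mbox{if }\beta>0\,,\\ Y-h&\mbox{if }\beta=0\,.\end{cases}
\end{align}
If $d<D_0$ or $s=0$, we return least squares. In words, we keep the selected fit, or average it with least squares, or discard it and take the fallback step.

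The following theorem is proved in Appendix \ref{app:Main}.

\begin{theorem}\label{thm:Finite}
There are universal constants $C_0,C$ such that, in the setting of Section \ref{sec:Formulation}, the following hold for all $F_1,\dots,F_M$ and $\hj$ as above, every $\btheta_*$, and every spherically symmetric noise law:
\begin{enumerate}
\item[$(a)$] $R(\hbtheta^+)\le R_{\ls}$.
\item[$(b)$] $R(\hbtheta^+)\le R(\hbtheta_{\hj})+C\log(eM)\,R_1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Known variance]\label{rem:Known}
For Gaussian noise of known variance, the condition $n\ge2d$ can be dropped. It suffices to append zero rows to $\bX$, with simulated $\normal(0,\sigma^2)$ responses, and to average the estimator over the simulation. In particular, let $Y\sim\normal(\mu,I_d)$ and let $f$ be closed, proper and convex. Then there is an estimator $\hat\mu$ with
\[
\E\|\hat\mu-\mu\|^2\le\min\big\{d\,,\ \E\|\prox_f(Y)-\mu\|^2+C\big\}\qquad\mbox{for all }\mu\in\R^d\,.
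\]
This covers soft thresholding, singular value thresholding, total variation denoising, and least squares over any closed convex set.
\end{remark}

\begin{remark}[Computation]
Each $y_{j,\lambda}$ is obtained from one convex program (Lemma \ref{lem:Volume}). When $Q=I$, that program is \eqref{eq:Candidates} with penalty $(1+\lambda)F_j$. The integral \eqref{eq:Fallback} can be replaced by a single random term: with probability $1/2$ use the step $b_jg_j$, with $j$ uniform and $\lambda$ of density $2(1+\lambda)^{-3}$ on $(0,\infty)$, and otherwise use the zero step. The proof is unchanged, except that \eqref{eq:Jensen} becomes an identity for the conditional expectation.
\end{remark}

\subsection{The continuum of weights}\label{sec:Path}

Now let $F_1,\dots,F_M:\R^d\to\R$ be finite convex functions. For instance, $F_j$ may be the empirical risk of the $j$-th surrogate dataset plus a regularizer. Consider the paths
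\begin{align}
\hbtheta_j(\alpha):=\argmin_\btheta\Big\{\frac{1-\alpha}{2n}\|\by-\bX\btheta\|^2+\alpha F_j(\btheta)\Big\}\,,\qquad\alpha\in[0,1)\,.
\end{align}
The improvement obtained by the best source and weight in hindsight is
\begin{align}
G:=R_{\ls}-\E\Big\{\min_{j\le M}\ \inf_{\alpha\in[0,1)}\|\hbtheta_j(\alpha)-\btheta_*\|^2_{\bSigma}\Big\}\ge0\,.
\end{align}
It is at least the improvement of the best deterministic weight. Let $\kappa$ be the condition number of $Q$, and let $L:=\log(e\,d\,\kappa M)$. The next result is proved in Appendix \ref{app:Path}.

\begin{theorem}\label{thm:Path}
In the setting of Section \ref{sec:Formulation}, the following hold:
\begin{enumerate}
\item[$(a)$] For every rule $(\hj,\hat\alpha)$ there is a safe estimator $\hbtheta^+$ such that
\begin{align}
R(\hbtheta^+)\le R\big(\hbtheta_{\hj}(\hat\alpha)\big)+C\,L\,R_1\,.
\end{align}
\item[$(b)$] There is a safe estimator $\hbtheta^+$ such that
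\begin{align}\label{eq:Oracle}
R_{\ls}-R(\hbtheta^+)\ge G-C\sqrt{G\,L\,R_1}-C\,L\,R_1\,.
\end{align}
\end{enumerate}
Both inequalities hold for every $\btheta_*$ and every spherically symmetric noise law.
\end{theorem}

No smoothness, strong convexity or scale is assumed for $F_j$, and there is no bound on $\|\btheta_*\|$. The relevant range of $\alpha$ is therefore not known in advance, and the result does not follow by applying Theorem \ref{thm:Finite} to a fixed grid.

\begin{remark}[Relation to the scaling law]
For the Gaussian mean with $\sigma=1$, the scaling law of \cite{JMS24} is exact. If $R_{\rm su}$ is the error of training on the surrogate data alone, the optimal weight gains $d^2/(d+nR_{\rm su})$ degrees of freedom. An additive remainder of $\sqrt d$ degrees of freedom, which is the size of the fluctuations of the least squares loss, would hide this gain once $nR_{\rm su}\gg d^{3/2}$. The bound \eqref{eq:Oracle} retains almost all of it as long as $nR_{\rm su}\ll d^2/\log d$. For general convex losses, it retains almost all of any gain $G\gg LR_1$, whether or not a scaling law holds.
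\end{remark}

\subsection{High-dimensional regression with arbitrary noise}\label{sec:Random}

When the covariates are Gaussian, their symmetry replaces that of the noise. The proof is in Appendix \ref{app:Random}.

\begin{corollary}\label{cor:Random}
Let the rows of $\bX$ be i.i.d.\ $\normal(0,\bSigma)$, with $\bSigma$ known and $n\ge2d\ge4$. Let $\beps$ be any random vector independent of $\bX$ with $\E\|\beps\|^2=n\sigma^2<\infty$, and let the $F_j$ be independent of $(\bX,\beps)$. Average all errors over $\bX$, so that $R_{\ls}=\sigma^2d/(n-d-1)$. Then Theorems \ref{thm:Finite} and \ref{thm:Path} hold for the same estimators, with $R_1$ replaced by $\sigma^2/n$ and $L$ by $\log(edM)$.
\end{corollary}

In the proportional regime $n/d\to\delta>2$, the least squares error is of order one, while safety costs $O(1/n)$ for a fixed grid of hyperparameters and $O(\log n/n)$ for the whole path.

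\subsection{Lower bounds}\label{sec:Lower}

The next result, proved in Appendix \ref{app:Lower}, holds even when the noise law is known.

\begin{theorem}\label{thm:Lower}
Let $\bX^{\sT}\bX=nI$, $\bSigma=I$ and $\beps\sim\normal(0,\sigma^2I_n)$, with $\sigma$ known. For every $d\ge1$:
\begin{enumerate}
\item[$(a)$] There is a convex quadratic $F_1$ such that every safe estimator $\hbtheta$ satisfies
\[
\sup_{\btheta_*}\big\{R(\hbtheta)-R(\hbtheta_1)\big\}\ge\tfrac34R_1\,.
\]
\item[$(b)$] There are convex quadratics $F_1,\dots,F_M$ with $\log M\le Cd^2\log(ed)$, and a data-driven rule $\hj$, such that every safe estimator $\hbtheta$ satisfies
\[
\sup_{\btheta_*}\big\{R(\hbtheta)-R(\hbtheta_{\hj})\big\}\ge0.4\,R_{\ls}\,.
\]
Moreover, $\hbtheta_{\hj}$ is the estimator \eqref{eq:Candidates} for the single non-convex penalty $\min_jF_j$.
\end{enumerate}
\end{theorem}

Thus Theorem \ref{thm:Finite} has the optimal order for bounded $M$. It fails without convexity, and its factor $\log(eM)$ cannot be replaced by $\log^c(eM)$ for any $c<1/2$.

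\section{Discussion}

The explanation of surrogate data through Stein's paradox thus extends, with its guarantee of no harm, to every convex surrogate loss. We close with three limitations.
\emph{First,} the real data follow a well-specified linear model with squared loss, and the test covariance is known. Safety is relative to least squares. It cannot be required relative to every regularized baseline, because under Gaussian noise ridge regression with a fixed penalty is a unique Bayes estimator, hence admissible.
\emph{Second,} the constants were chosen to shorten the proofs, which give $C_0$ of order $10^6$. The results settle how the cost scales with the dimension, but a practical version would need much better constants.
\emph{Third,} the dependence on $M$ is determined only between $\sqrt{\log M/\log\log M}$ and $\log M$, and we do not know whether the remainders in Theorem \ref{thm:Path} are optimal.

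\newpage
\appendix

\section{Analysis of the safe estimator: Proofs for Section \ref{sec:Finite}}\label{app:Main}

\subsection{A general statement}

We prove a statement that also covers continuous families. A \emph{menu} consists of a $\sigma$-finite measure space $(\cI,\nu)$, closed proper convex functions $(f_i)_{i\in\cI}$, and weights $\omega_i(y,t)\ge0$ for $y\in\R^d$, $t>0$. We define $g_i,J_i,D_i,\gamma_i,T_{i,\lambda},\cJ_{i,\lambda}$ from $f_i$ as in Section \ref{sec:Finite}. In the two menus that we use, all these objects are jointly Borel. The weights must satisfy:
\begin{enumerate}
\item[(W1)] $t\,\omega_i(y,t)$ is nondecreasing in $t$, and $\omega_i(y,t)/t$ is nonincreasing in $t$.
\item[(W2)] $\int\omega_i(T_{i,\lambda}^{-1}z,t)\,\nu(\de i)\le1+\lambda_+$ for all $z\in\R^d$, $t>0$, $\lambda>-1$.
\end{enumerate}
A \emph{selection} is a random element $\hi$ of $\cI\cup\{\varnothing\}$, where $g_\varnothing:=0$. For $K\ge1$, it is \emph{$K$-spread} if its conditional law given $\beps$, restricted to $\cI$, is at most $K\omega_i(Y,s)\nu(\de i)$. A selection is allowed to depend on $\btheta_*$.

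Set $D_0:=C_0\log(eK)$. Define $\beta_i$, $b_i$ and $\hat\mu^+$ by \eqref{eq:Gate}, \eqref{eq:b} and \eqref{eq:Final}, with the fallback step
\begin{align}\label{eq:FallbackGeneral}
h:=\int_a^\infty\!\!\int b_i(\lambda,y_{i,\lambda},s)\,g_i(y_{i,\lambda})\;\frac{\omega_i(y_{i,\lambda},s)}{(1+\lambda)^3}\,\nu(\de i)\,\de\lambda\,,\qquad y_{i,\lambda}:=T_{i,\lambda}^{-1}Y\,.
\end{align}

Let $\mu:=(\bX^{\sT}\bX)^{1/2}\btheta_*$ and $Z:=Y-\mu$. Throughout Appendices \ref{app:Main} and \ref{app:Path} we condition on $\|\beps\|=r$ and write $\sigma^2:=r^2/n$. The case $r=0$ is trivial, so let $r>0$. We measure errors by $\cR(\hat\mu):=\E\|\hat\mu-\mu\|_Q^2$. In this normalization $R_1$ becomes $\sigma^2$, and $\cR(Y)=\sigma^2\Tr\,Q\le d\sigma^2$. Inequalities that are linear in $\cR$ and $\sigma^2$ can afterwards be averaged over $r$.

\begin{proposition}\label{prop:Main}
For every menu and every $K$-spread selection,
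\[
\cR(\hat\mu^+)\le\cR(Y)\qquad\mbox{and}\qquad\cR(\hat\mu^+)\le\cR\big(Y-g_{\hi}(Y)\big)+C\sigma^2\log(eK)\,.
\]
\end{proposition}

Theorem \ref{thm:Finite} is the case in which $\nu$ is the uniform probability on $\{1,\dots,M\}$ and $\omega\equiv1$, since every selection is then $M$-spread.

If $d<D_0$, then $\hat\mu^+=Y$ and the proposition is immediate. We therefore assume $d\ge D_0$. The vector $Z$ consists of $d$ orthonormal coordinates of a uniform point on the sphere of radius $r$ in $\R^n$. Hence $Y$ has density
\begin{align}
p(y)\propto s(y)_+^q\,,\qquad s(y):=\frac{r^2-\|y-\mu\|^2}{2q}\,,\qquad q:=\frac{n-d}2-1\,,
\end{align}
and the variance estimate is $s=s(Y)$. Since $n\ge2d$, $d\ge D_0$ and $C_0$ is large,
\begin{align}\label{eq:Basic}
q\ge\max\{d/3,\ 3,\ \log(1+2K)\}\,,\qquad s(y)\le\bar s:=3\sigma^2\,.
\end{align}
The realized gain of a step $x\in\R^d$ is
\[
\G(x):=\|Z\|_Q^2-\|Z-x\|_Q^2=2\<Z,Qx\>-\|x\|_Q^2\,.
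\]
We drop the index $i$ and the argument $y$ when they are clear. Put $\zeta(y):=\<y-\mu,Qg(y)\>$ and $w(y):=\|Qg(y)\|^2\le\gamma(y)$. Along the ray issued from $y$ we have
\begin{align}\label{eq:Ray}
\zeta_\lambda:=\<T_\lambda y-\mu,Qg(y)\>=\zeta+\lambda w\,,\qquad s_\lambda:=s(T_\lambda y)=s_0-\frac1q\Big(\lambda\zeta+\frac{\lambda^2w}2\Big)\,.
\end{align}

\subsection{Volume expansion and concentration}

\begin{lemma}\label{lem:Volume}
Let $f$ be closed, proper and convex, and let $\lambda>-1$. Then $T_\lambda$ is a bijection of $\R^d$, $0\le D\le d$, $\cJ_\lambda\ge(1+\lambda)^D$, and for every Borel $\phi\ge0$,
\begin{align}\label{eq:Area}
\int\phi(T_\lambda y)\,\cJ_\lambda(y)\,\de y=\int\phi(z)\,\de z\,.
\end{align}
\end{lemma}

\begin{proof}
Let $P:=I+\lambda Q\succ0$. Every $z$ has a unique representation $z=u+Pg$ with $g\in\partial f(u)$, because this is the optimality condition for the strongly convex problem $\min_u\{\frac12\|z-u\|^2_{P^{-1}}+f(u)\}$. The same is true with $I$ in place of $P$. Since $T_\lambda$ sends $u+g$ to $u+Pg$, it is a bijection.

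The map $g$ is $1$-Lipschitz and is the gradient of the Moreau envelope of $f$, which is convex. So $J$ is symmetric and $0\preceq J\preceq I$. The derivative of a Lipschitz map vanishes almost everywhere on its zero set, so our convention changes $J$ only on a null set. Thus \eqref{eq:Area} is the area formula for an injective Lipschitz map \cite[Chapter 3]{EG15}.

Finally, the eigenvalues $x_k$ of $Q^{1/2}JQ^{1/2}$ lie in $[0,1]$ and sum to $D$. By concavity, $\log(1+\lambda x_k)\ge x_k\log(1+\lambda)$, and we sum over $k$.
\end{proof}

The next lemma shows that $Ds$ estimates the unobserved quantity $\zeta$. It uses the likelihood ratio of a nonlinear shift, as in \cite{Ram74}.

\begin{lemma}\label{lem:Deviation}
For $0<\eta\le1/100$, let $\Xi_\eta:=\big(|\zeta-Ds|-5\eta Ds-\eta\gamma\big)_+$, evaluated at $Y$ and at a $K$-spread selection. Then $\E\,\Xi_\eta\le C\sigma^2\log(eK)/\eta$.
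\end{lemma}

\begin{proof}
Fix $\lambda\in\{\eta,-\eta\}$. Let $E_i(y):=\cJ_{i,\lambda}(y)\,p(T_{i,\lambda}y)/p(y)$, let $E_\varnothing:=0$, and write $E:=E_{\hi}(Y)$. By (W1) and \eqref{eq:Basic}, $s\,\omega_i(y,s)\le\bar s\,\omega_i(y,\bar s)$. Hence \eqref{eq:Area} and (W2) give
\begin{align}\label{eq:Evalue}
\E[sE]\le K\bar s\iint\omega_i(T_{i,\lambda}^{-1}z,\bar s)\,p(z)\,\de z\,\nu(\de i)\le2K\bar s\,.
\end{align}

Put $t:=(\lambda\zeta+\eta^2w/2)/s$, $t_0:=\lambda D-5\eta^2D$ and $x:=(t_0-t)_+$. If $\hi=\varnothing$ then $x=0$. Otherwise, $E\ge(1+\lambda)^D(1-t/q)_+^q$ by \eqref{eq:Ray}. Since $D\le3q$, we have $|t_0|\le q/2$ and $t_0^2/q\le4\eta^2D$. The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ then yields
\[
(1+\lambda)^D(1-t_0/q)^q\ge\exp\big(\lambda D-\eta^2D-t_0-4\eta^2D\big)=1\,.
\]
When $x>0$ we have $1-t/q\ge(1-t_0/q)(1+x/(2q))$, and so $E\ge(1+x/(2q))^q$. In all cases, therefore,
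\[
x\le\phi(E)\,,\qquad\phi(v):=2q\big((1+v)^{1/q}-1\big)\,.
\]
The function $\phi$ is increasing and concave, with $\phi(0)=0$. Thus $s\,\phi(E)\le\bar s\,\phi(sE/\bar s)$. Jensen's inequality, \eqref{eq:Evalue} and \eqref{eq:Basic} give
\[
\E[sx]\le\bar s\,\phi(2K)\le4\bar s\log(1+2K)\,.
\]
Finally, $sx\ge\lambda(Ds-\zeta)-5\eta^2Ds-\eta^2\gamma$. We add the bounds for the two signs of $\lambda$ and divide by $\eta$.
\end{proof}

\subsection{An inequality along each ray}

For $s(y)>0$, define the \emph{shortfall}
\begin{align}
H(y):=2\big(0.9\,D(y)s(y)-\zeta(y)\big)_+\,\one\{\beta(y,s(y))>0\}\,.
\end{align}
If $\beta=1$, then $\G(\beta g)=2\zeta-\gamma\ge0.3Ds-H$. If $\beta=1/2$, then $\G(\beta g)=\zeta-\gamma/4\ge0.15Ds-H$. In both cases $D\ge D_0$, so
\begin{align}\label{eq:Certified}
\beta>0\quad\Longrightarrow\quad\G(\beta g)\ge s-H\,.
\end{align}

We also need a bound on the coefficient \eqref{eq:b}. For $\lambda\ge a$ we have $e^{0.97aD}\le(1+\lambda)^{0.98D}$. By Lemma \ref{lem:Volume}, for $C_0$ large,
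\begin{align}\label{eq:bBound}
0\le b(\lambda,y,t)\le(1+\lambda)^{3-0.02D_0}\,\frac t{t+\gamma}\le\frac a{2(1+\lambda)^2}\cdot\frac t{t+\gamma}\,.
\end{align}
In particular $\|b\,g\|_Q\le\sqrt t$, so the integral \eqref{eq:FallbackGeneral} converges.

The next lemma is the main step. It says that the gain of the fallback along a ray, even when truncated at $s$, pays $K$ times for the shortfall at the origin of the ray.

\begin{lemma}\label{lem:Ray}
Fix $i\in\cI$ and $y\in\R^d$. Write $\chi(t):=\omega_i(y,t)$ and $b_\lambda:=b_i(\lambda,y,s_\lambda)$, and let
\[
I:=\int_{\{\lambda>a:\ s_\lambda>0\}}\frac{\cJ_\lambda}{(1+\lambda)^3}\,\chi(s_\lambda)\,s_\lambda^q\,\min\big\{s_\lambda,\ 2b_\lambda\zeta_\lambda-b_\lambda^2\gamma\big\}\,\de\lambda\,.
\]
Then $I\ge0$. If $s_0>0$, then moreover $I\ge K\chi(s_0)\,s_0^q\,H(y)$.
\end{lemma}

\begin{proof}
If $D<D_0$, both $I$ and $H$ vanish. So assume $D\ge D_0$; then $g\ne0$ and $w>0$. Set
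\[
A:=e^{0.97aD}\,,\qquad\varphi(\lambda):=1-\frac a\lambda\,,\qquad\Psi(t):=t^{q+1}\chi(t)\,\frac t{t+\gamma}\,.
\]
By (W1),
\begin{align}\label{eq:PsiScaling}
(t/t')^{q+3}\,\Psi(t')\le\Psi(t)\le(t/t')^q\,\Psi(t')\qquad\mbox{for }0<t\le t'\,.
\end{align}
By the definition of $b$,
\begin{align}\label{eq:Flux}
\frac{\cJ_\lambda}{(1+\lambda)^3}\,\chi(s_\lambda)\,s_\lambda^q\,b_\lambda=A\,\varphi(\lambda)\,\frac{\Psi(s_\lambda)}{s_\lambda}\,.
\end{align}

\noindent\emph{Step 1: rays with $\zeta\le\gamma$.} Here $\zeta_\lambda\le(1+\lambda)\gamma$. By \eqref{eq:bBound}, $2b_\lambda\zeta_\lambda\le s_\lambda$, so the minimum in $I$ equals its second argument. Let
\[
\Phi(\lambda):=q\int_0^{(s_\lambda)_+}\Psi(t)\,\frac{\de t}t\,.
\]
This function is $C^1$, and it has compact support because $w>0$. Where $s_\lambda>0$, \eqref{eq:Ray} and \eqref{eq:PsiScaling} give
\[
\Phi'(\lambda)=-\zeta_\lambda\frac{\Psi(s_\lambda)}{s_\lambda}\,,\qquad\Phi(\lambda)\ge\frac q{q+3}\Psi(s_\lambda)\ge\frac12\Psi(s_\lambda)\,.
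\]
By \eqref{eq:Flux} and $\varphi(a)=0$, the term $2b_\lambda\zeta_\lambda$ contributes $-2A\int_a^\infty\varphi\Phi'=2A\int_a^\infty\varphi'\Phi$ to $I$. By \eqref{eq:bBound}, $b_\lambda\gamma\le\varphi'(\lambda)s_\lambda/2$. Hence the term $b_\lambda^2\gamma$ removes at most $A\int_a^\infty\varphi'\Phi$. We obtain
\begin{align}\label{eq:CaseA}
I\ge A\int_a^\infty\varphi'(\lambda)\,\Phi(\lambda)\,\de\lambda\ge0\,.
\end{align}

\noindent\emph{Step 2: rays with $\zeta>\gamma$.} Here $\zeta_\lambda>\gamma$ and $b_\lambda\le1$. The minimum in $I$ is then at least $\min\{s_\lambda,b_\lambda\zeta_\lambda\}\ge b_\lambda\min\{s_\lambda,\zeta_\lambda\}$. By \eqref{eq:Flux},
\begin{align}\label{eq:CaseB}
I\ge A\int_{\{\lambda>a:\ s_\lambda>0\}}\varphi(\lambda)\,\frac{\Psi(s_\lambda)}{s_\lambda}\,\min\{s_\lambda,\zeta_\lambda\}\,\de\lambda\ge0\,.
\end{align}

\noindent\emph{Step 3: comparison with the shortfall.} It remains to treat the case $s_0>0$, $H>0$. Then $w\le\gamma\le3Ds_0$ and $\Delta:=H/2=0.9Ds_0-\zeta>0$. Let $a':=1.01a$ and $s_*:=s_0(1-0.93\,aD/q)$. For $\lambda\in[a,a']$, \eqref{eq:Ray} gives
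\begin{align}\label{eq:sLower}
s_\lambda\ge s_0+\frac1q\big(\lambda\Delta-0.9\lambda Ds_0-1.5\lambda^2Ds_0\big)\ge s_*+\frac{a\Delta}q\,.
\end{align}
Since $0.93\,aD/q\le0.028$, we have $(s_*/s_0)^q\ge e^{-0.96aD}$ and $(s_*/s_0)^3\ge1/2$. Also $s_0/(s_0+\gamma)\ge1/(4D)$. Hence \eqref{eq:PsiScaling} yields
\begin{align}\label{eq:Surplus}
A\,\Psi(s_*)\ge\frac{e^{0.01aD}}{8D}\,s_0^{q+1}\chi(s_0)\,.
\end{align}
We claim that, for a universal $c_1>0$,
\begin{align}\label{eq:Claim}
I\ge c_1\,A\,\Psi(s_*)\,\frac{\Delta}{D^2s_0}\,.
\end{align}

Suppose first that $\zeta\le\gamma$. For $\lambda\in[a,a']$, \eqref{eq:sLower}, \eqref{eq:PsiScaling} and Bernoulli's inequality give
\[
\Psi(s_\lambda)\ge\Psi(s_*)\Big(1+\frac{a\Delta}{qs_*}\Big)^q\ge\Psi(s_*)\,\frac{a\Delta}{s_0}\,.
\]
By \eqref{eq:CaseA}, $I\ge\frac12A\,\varphi(a')\,\Psi(s_*)\,a\Delta/s_0$, which implies \eqref{eq:Claim}.

Suppose next that $\zeta>\gamma$. Then $0<\zeta<0.9Ds_0$, and $s_\lambda$ decreases strictly to $-\infty$ on $\lambda\geq0$. Consider the interval of $\lambda\ge0$ on which $s_\lambda\in[(1-1/q)s_*,s_*]$. By \eqref{eq:sLower} it lies to the right of $a'$. On this interval $s_\lambda\ge s_0/2$, and
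\[
\zeta_\lambda^2=\zeta^2+2qw(s_0-s_\lambda)\le\big(0.81D^2+6D(aD+1)\big)s_0^2\le D^2s_0^2\,.
\]
Hence $\min\{s_\lambda,\zeta_\lambda\}\ge\zeta_\lambda/(2D)$ there. Restricting \eqref{eq:CaseB} to this interval and substituting $t=s_\lambda$, we get
\[
I\ge\frac{A\,\varphi(a')}{2D}\;q\int_{(1-1/q)s_*}^{s_*}\Psi(t)\,\frac{\de t}t\ge\frac{A\,\varphi(a')}{2D}\Big(1-\frac1q\Big)^{q+3}\Psi(s_*)\,.
\]
Since $q\ge3$ and $\Delta\le Ds_0$, this also implies \eqref{eq:Claim}.

Combining \eqref{eq:Surplus} and \eqref{eq:Claim},
\[
I\ge\frac{c_1}{16}\,D^{-3}e^{0.01aD}\,\chi(s_0)\,s_0^q\,H\,.
\]
If $C_0$ is large enough, the prefactor is at least $K$ for all $D\ge C_0\log(eK)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:Main}}

\noindent\emph{Safety.} The function $x\mapsto\min\{s,\G(x)\}$ is concave and vanishes at $0$. By (W2), the measure $\omega_i(y_{i,\lambda},s)(1+\lambda)^{-3}\nu(\de i)\de\lambda$ in \eqref{eq:FallbackGeneral} has mass at most $\int_0^\infty(1+\lambda)^{-2}\de\lambda=1$. By Jensen's inequality,
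\begin{align}\label{eq:Jensen}
\min\{s,\G(h)\}\ge\int_a^\infty\!\!\int\min\Big\{s,\ \G\big(b_i(\lambda,y_{i,\lambda},s)g_i(y_{i,\lambda})\big)\Big\}\,\frac{\omega_i(y_{i,\lambda},s)}{(1+\lambda)^3}\,\nu(\de i)\,\de\lambda\,.
\end{align}
The minimum on the right is bounded in absolute value, because $\|b_ig_i\|_Q\le\sqrt{\bar s}$ and $\|Z\|\le r$. So Fubini's theorem applies. Take expectations and, for each $(i,\lambda)$, substitute $Y=T_{i,\lambda}y$ using \eqref{eq:Area}. Integrating over $\lambda$ first produces the quantity $I$ of Lemma \ref{lem:Ray}, times the normalizing constant of $p$. That lemma and the $K$-spread property give
\begin{align}\label{eq:Pay}
\E\min\{s,\G(h)\}\ge K\iint_{\{s(y)>0\}}\omega_i(y,s(y))\,H_i(y)\,p(y)\,\de y\,\nu(\de i)\ge\E\,H_{\hi}(Y)\,.
\end{align}
By \eqref{eq:Final} and \eqref{eq:Certified}, whatever the value of the gate,
\[
\G(Y-\hat\mu^+)\ge\min\{s,\G(h)\}-H_{\hi}(Y)\,.
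\]
Hence $\cR(Y)-\cR(\hat\mu^+)=\E\,\G(Y-\hat\mu^+)\ge0$.

\medskip
\noindent\emph{Cost.} We now evaluate all quantities at $\hi$ and $Y$. Since $\one\{\beta=0\}\G(h)\ge\min\{s,\G(h)\}-s$, \eqref{eq:Pay} implies
\begin{align}\label{eq:DropFallback}
\cR(Y)-\cR(\hat\mu^+)\ge\E\,\G(\beta g)-\bar s\,.
\end{align}
With $\Xi:=\Xi_{1/100}$ we have $\zeta\le1.05Ds+0.01\gamma+\Xi$. We bound $\G(g)-\G(\beta g)$ in the three cases.
\begin{itemize}
\item If $\beta=1$, it is zero.
\item If $\beta=1/2$, it equals $\zeta-\frac34\gamma\le1.05Ds-0.74\gamma+\Xi\le\Xi$, because $\gamma>1.5Ds$.
\item If $\beta=0$, it equals $2\zeta-\gamma\le2.1Ds-0.98\gamma+2\Xi\le2.1D_0s+2\Xi$, because either $D<D_0$ or $\gamma>3Ds$.
\end{itemize}
By Lemma \ref{lem:Deviation}, $\E\,\G(g)\le\E\,\G(\beta g)+C\sigma^2\log(eK)$. Together with \eqref{eq:DropFallback}, this proves the second inequality. \qed

\section{Analysis of the full path: Proofs for Section \ref{sec:Path}}\label{app:Path}

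In the coordinates of Section \ref{sec:Finite}, $\hbtheta_j(\alpha)$ becomes $u_{j,t}:=\prox_{tf_j}(Y)$, where $t=n\alpha/(1-\alpha)\in[0,\infty)$. Set
\[
B:=\lceil100\kappa d\rceil\,,\qquad K:=4MB^3\,,\qquad\delta:=s/B\,,
\]
so that $\log(eK)\le CL$. If $d<D_0=C_0\log(eK)$, least squares satisfies both claims of Theorem \ref{thm:Path}. We therefore assume $d\ge D_0$.

\subsection{The menu of sublevel sets}

Let $\cI:=\{(j,c):j\le M,\ c>\inf f_j\}$. Let $\nu$ be the uniform probability in $j$ times Lebesgue measure in $c$. For $i=(j,c)$, let $f_i$ be the convex indicator of $\cL_{j,c}:=\{f_j\le c\}$, so that $y-g_i(y)$ is the projection of $y$ onto $\cL_{j,c}$. The function
\[
V_j(c,y):={\rm dist}(y,\cL_{j,c})^2=\|g_i(y)\|^2
\]
is finite, convex and nonincreasing in $c$. With $\partial_c^+$ the right derivative, define
\begin{align}
\tau_i(y):=-\partial_c^+V_j(c,y)\,,\qquad\omega_i(y,t):=\tau_i(y)\,\frac t{(t+\|g_i(y)\|^2)^2}\,.
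\end{align}

\begin{lemma}
These weights satisfy {\rm(W1)} and {\rm(W2)}.
\end{lemma}

\begin{proof}
(W1) is clear. For (W2), fix $j$, $z$ and $\lambda$. Let $P:=I+\lambda Q$ and
\[
W(c):=\min\big\{\|z-u\|^2_{P^{-1}}:\ f_j(u)\le c\big\}\,.
\]
This function is also finite, convex and nonincreasing on $(\inf f_j,\infty)$. For $i=(j,c)$, write $y=T_{i,\lambda}^{-1}z$, $g=g_i(y)$ and $u=y-g$. Then $z=u+Pg$, with $g$ normal to $\cL_{j,c}$ at $u$. So $u$ solves both the program defining $W(c)$ and the one defining $V_j(c,y)$.

In both programs the gradient of the objective at $u$ is $-2g$. They therefore have the same set of Lagrange multipliers, namely
\[
\{\xi\ge0:\ 2g\in\xi\,\partial f_j(u),\ \xi\,(f_j(u)-c)=0\}\,.
\]
The subdifferential of the optimal value with respect to $c$ is the negative of this set \cite[Theorems 28.3 and 29.1]{Roc70}. Hence $\tau_i(y)=-\partial_c^+W(c)$.

Moreover, $W(c)=\<g,Pg\>\le(1+\lambda_+)\|g\|^2$. Since $W$ is monotone and locally Lipschitz, substituting $v=W(c)$ gives
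\[
\int\omega_{(j,c)}\big(T_{(j,c),\lambda}^{-1}z,t\big)\,\de c\le\int_0^\infty\frac{t\,\de v}{\big(t+v/(1+\lambda_+)\big)^2}=1+\lambda_+\,.
\]
Averaging over $j$ proves (W2).
\end{proof}

\subsection{Rounding a point of the path}

Fix $j$ and $Y$. The map $c\mapsto v=V_j(c,Y)$ is a decreasing bijection from $(\inf f_j,f_j(Y))$ onto an interval $(0,v_j^{\max})$, possibly empty. Write $u_j[v]$ for the projection of $Y$ that corresponds to $v$.

The point $u_{j,t}$ is the projection of $Y$ onto $\{f_j\le f_j(u_{j,t})\}$. Put $v_{j,t}:=\|Y-u_{j,t}\|^2$. We have $v_{j,t}\le v_j^{\max}$. This is clear unless $u_{j,t}$ minimizes $f_j$. In that case it holds because the projections onto $\cL_{j,c}$ stay bounded as $c\downarrow\inf f_j$, and their limit points minimize $f_j$.

For $0<v<v_{j,t}$, the point $u_{j,t}$ belongs to the convex set onto which $u_j[v]$ is the projection. Hence $\<Y-u_j[v],u_{j,t}-u_j[v]\>\le0$, which gives
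\begin{align}\label{eq:Ordered}
\|u_{j,t}-u_j[v]\|^2\le v_{j,t}-v\,.
\end{align}

A \emph{window} is a pair $(j,k)$ with $j\le M$ and $1\le k\le B^2$. To \emph{sample} it, draw $v$ uniformly from $((k-1)\delta,k\delta)$ and select the corresponding $(j,c)$, or $\varnothing$ if $v\ge v_j^{\max}$. The resulting density with respect to $\nu$ is at most $M\tau_i(Y)/\delta$, and it is supported where $\|g_i(Y)\|^2\le Bs$. There,
\[
M\tau_i(Y)/\delta\le MB(1+B)^2\,\omega_i(Y,s)\le K\,\omega_i(Y,s)\,.
\]
So sampling a window gives a $K$-spread selection, however the window was chosen.

Given a random pair $(j,t)$, define its \emph{rounding} $\hi$ as follows. If $\delta\le v_{j,t}\le Bs$, sample the window $(j,\lfloor v_{j,t}/\delta\rfloor)$. Otherwise select $\varnothing$.

\begin{lemma}\label{lem:Round}
If $\cR(u_{j,t})\le d\sigma^2$, then the rounding satisfies $\cR(Y-g_{\hi}(Y))\le\cR(u_{j,t})+C\sigma^2$.
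\end{lemma}

\begin{proof}
Let $u':=u_{j,t}$ if $v_{j,t}\le Bs$, and $u':=Y$ otherwise. Let $\mathcal E:=\{\|Z\|^2>25ds\}$. If $v_{j,t}>Bs$ and $\mathcal E$ fails, then
\[
\|Y-u_{j,t}\|_Q^2\ge Bs/\kappa\ge4\|Z\|_Q^2\,,
\]
so $u'$ is at least as close to $\mu$ as $u_{j,t}$. Therefore $\cR(u')\le\cR(u_{j,t})+\E[\|Z\|^2\one_{\mathcal E}]$.

With $N=n-d\ge d$, the ratio $\|Z\|^2/s$ is distributed as $(N-2)\chi^2_d/\chi^2_N$, with independent numerator and denominator. Thus
\[
\P(\mathcal E)\le\P(\chi_d^2>5d)+\P(\chi^2_N<N/5)\le2e^{-d/C}\,.
\]
Since $\E\|Z\|^4\le3d^2\sigma^4$, Cauchy--Schwarz gives $\E[\|Z\|^2\one_{\mathcal E}]\le C\sigma^2$.

By \eqref{eq:Ordered}, $Y-g_{\hi}(Y)$ is within distance $\sqrt{2\delta}\le\sigma/\sqrt d$ of $u'$. Its risk is thus at most $(\sqrt{\cR(u')}+\sigma/\sqrt d)^2\le\cR(u')+C\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Path}}

The estimators below are randomized. Averaging over the randomization can only decrease their error.

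\medskip
\noindent\emph{Proof of claim $(a)$.} Apply Proposition \ref{prop:Main} to the rounding of the given rule. The resulting estimator is safe. If the rule has risk at most $d\sigma^2$, the bound follows from Lemma \ref{lem:Round}. Otherwise it follows from safety.

\medskip
\noindent\emph{Proof of claim $(b)$.} For $i\in\cI$ define the observable score $S_i:=2\beta_iD_is-\beta_i^2\gamma_i$, evaluated at $(Y,s)$, and let $S_\varnothing:=0$. By \eqref{eq:Gate}, $S_i\ge0$ always, and
\begin{align}\label{eq:Score}
\beta_i>0\quad\Longrightarrow\quad S_i\ge\max\big\{D_is/4,\ \gamma_i/12,\ 2D_is-\gamma_i\big\}\,.
\end{align}
Let $\hi$ be sampled from a window with the largest mean score. Let $\hat\mu^+$ be the corresponding estimator, which is safe by Proposition \ref{prop:Main}.

Fix $\eta\in(0,1/100]$. When $\beta_i>0$, \eqref{eq:Score} gives $2|\zeta_i-D_is|\le64\eta S_i+2\Xi_\eta$. We have $\G(\beta_ig_i)=S_i+2\beta_i(\zeta_i-D_is)$ and $\G(g_i)=2D_is-\gamma_i+2(\zeta_i-D_is)$. Treating the case $\beta_i=0$ as in the proof of Proposition \ref{prop:Main}, we obtain for every $i$
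\begin{align}
\G(\beta_ig_i)&\ge(1-64\eta)S_i-2\Xi_\eta\,,\label{eq:Low}\\
\G(g_i)&\le(1+64\eta)S_i+2.1D_0s+2\Xi_\eta\,,\label{eq:Up}
\end{align}
with $\Xi_\eta$ evaluated at $i$.

Let $G_r:=\cR(Y)-\E\inf_{j,t}\|u_{j,t}-\mu\|_Q^2$. The path is continuous in $t$, and $u_{j,0}=Y$. We can therefore choose measurably a pair $(j,t)$, with $t$ rational, whose loss is at most $\|Z\|_Q^2$ and within $\sigma^2$ of the infimum. Let $i^*$ be its rounding. This selection depends on $\mu$, but it is $K$-spread. By Lemma \ref{lem:Round}, $\E\,\G(g_{i^*})\ge G_r-C\sigma^2$. By the choice of the window, $\E S_{i^*}\le\E S_{\hi}$.

Now apply \eqref{eq:Up} at $i^*$, and \eqref{eq:Low} and \eqref{eq:DropFallback} at $\hi$. By Lemma \ref{lem:Deviation},
\begin{align*}
G_r&\le(1+64\eta)\,\E S_{\hi}+C\sigma^2L/\eta\,,\\
\cR(Y)-\cR(\hat\mu^+)&\ge(1-64\eta)\,\E S_{\hi}-C\sigma^2L/\eta\,.
\end{align*}
Eliminating $\E S_{\hi}$ and averaging over $r$ yields
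\[
R_{\ls}-R(\hbtheta^+)\ge(1-128\eta)\,G-C\,L\,R_1/\eta\,.
\]
The estimator does not depend on $\eta$. Choosing $\eta=\min\{1/100,\sqrt{LR_1/G}\}$ gives \eqref{eq:Oracle}. \qed

\section{Random design: Proofs for Section \ref{sec:Random}}\label{app:Random}

Condition on the $F_j$. Let $O$ be an independent Haar-distributed orthogonal $n\times n$ matrix. Given $(O,\beps)$, the matrix $O\bX$ has the law of $\bX$. Hence $O\bX$ is independent of $O\beps$, and $O\beps$ is spherically symmetric.

Apart from the selected index and weight, the candidates and our estimators depend on the data only through $\bX^{\sT}\bX$, $\hbtheta_{\ls}$ and $s$. These are the same for $(O\bX,O\by)$ as for $(\bX,\by)$. The proofs above allow the selected index and weight to be arbitrary random variables. So Theorems \ref{thm:Finite} and \ref{thm:Path} apply conditionally on $O\bX$, and it remains to average their remainders.

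Let $\Gamma:=\bX\bSigma^{-1/2}$, a standard Gaussian matrix, and $\Lambda:=n\|\Gamma^\dagger\|^2$. Then $R_1=\sigma^2\Lambda/n$ and $\kappa\le\Lambda\|\Gamma\|_F^2/n$. By \cite[Proposition A.3]{HMT11}, for $n\ge d\ge2$ and $t>0$,
\[
\P\big(\|\Gamma^\dagger\|\ge t\big)\le\Big(\frac{e\sqrt n}{(n-d+1)\,t}\Big)^{n-d+1}\,.
\]
Since $n\ge2d\ge4$, this gives $\P(\sqrt\Lambda\ge2ex)\le x^{-3}$ for $x\ge1$. Hence $\E\Lambda^{5/4}\le C$. Since $\|\Gamma\|_F^2\sim\chi^2_{nd}$, we also have $(\E\log^5\kappa)^{1/5}\le C\log(ed)$. By H\"older's inequality,
\[
\E R_1\le C\sigma^2/n\,,\qquad\E[LR_1]\le C\sigma^2\log(edM)/n\,.
\]
The square root in \eqref{eq:Oracle} is averaged by Cauchy--Schwarz. This proves Corollary \ref{cor:Random}. \qed

\section{Lower bounds: Proofs for Section \ref{sec:Lower}}\label{app:Lower}

After rescaling, we observe $Y=\mu+Z$ with $Z\sim\normal(0,I_d)$, together with independent randomness, and $R_1=1$, $R_{\ls}=d$. Let $\hat\mu$ be safe, with risk function $\rho(\mu)\le d$.

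\begin{lemma}\label{lem:Lower}
Let $\epsilon\in(0,1]$, and suppose that $\rho\le(1-\epsilon)d$ on a set $\mathcal S$. Then, for every $A>0$, the $(\epsilon/28)$-neighborhood of $\mathcal S$ has probability at most $2/(\epsilon A^2)$ under $\normal(0,A^2I_d)$.
\end{lemma}

\begin{proof}
Fix $\mu_0\in\mathcal S$, and let
\[
\psi(x):=\E_{\mu_0}\big[\|\hat\mu-\mu_0\|^2e^{\<Z,x\>}\big]=e^{\|x\|^2/2}\,\E_{\mu_0+x}\|\hat\mu-\mu_0\|^2\,.
\]
This function is convex. By safety, $\psi\le e^{1/2}(\sqrt d+1)^2\le7d$ on the unit ball. Hence $\psi(x)\le\rho(\mu_0)+7d\|x\|$ for $\|x\|\le1$, and
\[
\rho(\mu_0+x)\le\big(\sqrt{\psi(x)}+\|x\|\big)^2\le\rho(\mu_0)+14d\|x\|\,.
\]
So $d-\rho\ge\epsilon d/2$ on the neighborhood, while $d-\rho\ge0$ everywhere. The Bayes risk under the prior $\normal(0,A^2I_d)$ is $dA^2/(1+A^2)$. The prior mean of $d-\rho$ is therefore at most $d/A^2$, and Markov's inequality concludes the proof.
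\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:Lower}$(a)$.} Take $f_1(u)=u_1^2/2$. The estimator halves the first coordinate, so its risk is $d-3/4$ on the hyperplane $\mathcal S=\{\mu_1=0\}$. If the claim failed, we would have $\rho\le(1-\epsilon)d$ on $\mathcal S$ for some $\epsilon>0$. The neighborhood of $\mathcal S$ has prior probability of order $1/A$ as $A\to\infty$, which contradicts Lemma \ref{lem:Lower}.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:Lower}$(b)$.} For $A\ge10$, let $\mathcal S=\{x_1,\dots,x_M\}:=(10\mathbb Z)^d\cap[-A,A]^d$ and $f_j(u):=\frac92\|u-x_j\|^2$. Let $x_{\hj}$ be the point of $\mathcal S$ nearest to $Y$. The selected estimator is $(Y+9x_{\hj})/10$, and it minimizes $\frac12\|Y-u\|^2+\min_jf_j(u)$.

If $\mu\in\mathcal S$, the $k$-th coordinate of $x_{\hj}-\mu$ is at most $2|Z_k|\one\{|Z_k|\ge5\}$ in absolute value. This variable has $L^2$ norm below $0.01$. So the selected estimator has risk at most $(0.11)^2d\le d/50$ on $\mathcal S$. If the claim failed, we would have $\rho\le d/2$ on $\mathcal S$.

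The $(1/56)$-neighborhood of $\mathcal S$ contains the cubes of half-side $1/(56\sqrt d)$ centered at its points. Their union is a product set, with prior probability at least $(c_2/\sqrt d)^d$ for a universal $c_2\in(0,1)$. For $A=10(\sqrt d/c_2)^{d/2}$, this exceeds $4/A^2$, which contradicts Lemma \ref{lem:Lower} with $\epsilon=1/2$. Finally, $\log M\le d\log A\le Cd^2\log(ed)$. \qed

\end{document}
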